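# Equivalence and Singularity for Normalized Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Normalized random measures with independent increments (NRMIs) provide a non-parametric prior for each Lévy intensity with infinite activity and no fixed atoms. We ask which of these priors an infinitely long sample can tell apart. Before normalization, Kakutani's criterion applies: two laws are singular exactly when their intensities are at infinite Hellinger distance. We study when this criterion, taken up to a rescaling of the jumps, survives normalization. Every such intensity $\nu$, homogeneous or not, has a critical mass $\theta_c\in[0,\infty]$. For $\theta>\theta_c$ the criterion is valid for $\theta\nu$ against every other NRMI, and for $\theta<\theta_c$ it fails. The limiting posterior distribution of the latent variable of James, Lijoi and Prünster is discrete in the first phase and not in the second. A sharp integral test shows that $\theta_c=0$ whenever the number of distinct observations grows at least like $(\log n)^2$. The criterion also holds for every pair of self-decomposable intensities. Moreover, two NRMIs with positive Lévy densities and a common base measure are either equivalent or singular. The Dirichlet process has $\theta_c=\infty$, and for a family of its perturbations the correct criterion turns out to be Shepp's condition for random covering.

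*Key words:* absolute continuity, Bayes factor, Bayesian Nonparametrics, Dirichlet process, Kakutani dichotomy, merging of opinions, normalized random measure

## 1. Introduction

Once a large class of non-parametric priors is available, one needs to know which choices within the class have lasting consequences. If two priors are equivalent, their predictions merge (Blackwell & Dubins, 1962) and no amount of data can decide between them. If they are singular, an infinite sample identifies the one that generated it. The present paper studies this alternative for priors obtained by normalizing completely random measures.

The construction goes back to Ferguson (1973) and Kingman (1975), and the class of NRMIs was defined by Regazzini *et al.* (2003). James *et al.* (2009) showed that, given a latent variable $U_n$, the posterior distribution of any NRMI is again an NRMI. Their result makes every Lévy intensity usable, and they single out the assessment of the resulting priors as the next task. See Lijoi *et al.* (2026) for a recent review.

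Equivalence and singularity are well understood for two subclasses. Dirichlet processes with different non-atomic parameters are singular, by the results of Korwar & Hollander (1973). Polynomial and exponential tilts of a stable law of fixed index are equivalent, and their total mass can be recovered from the normalized jumps (Pitman & Yor, 1997; Pitman, 2003). The same recovery is possible under regular variation with positive index, by the strong laws in Gnedin *et al.* (2007). A weaker form of merging, in an optimal transport distance, is studied by Catalano & Lavenant (2023).

For unnormalized measures the problem is solved by the Poisson version of the theorem of Kakutani (1948); see Brown (1971), Newman (1972) and Takahashi (1990). Quasi-invariance of such measures under multiplication is treated in Tsilevich *et al.* (2001) and Lifshits & Shmileva (2002). These results give sufficient conditions for the equivalence of two NRMIs. To our knowledge, it has not been determined when such conditions are necessary.

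Normalization discards only one real number, the total mass, so one might expect necessity always to hold. It does not. If the total mass cannot be recovered, averaging over its possible values can conceal an infinite Hellinger distance. Our main result shows that, except possibly at one critical value of the mass parameter, this happens exactly when the limiting posterior distribution of $n/U_n$ is not discrete. No regularity of the intensity is assumed.

### 1.1. Preliminaries

Let $\mathbb X$ be a complete and separable metric space. By an *intensity* we mean a measure $\nu$ on $(0,\infty)\times\mathbb X$ such that

$$\int (s\wedge1)\,\nu(\mathrm ds,\mathrm dx)<\infty,\qquad \nu((0,\infty)\times\mathbb X)=\infty,\qquad \nu((0,\infty)\times\{x\})=0\quad\text{for all }x .$$

If $(J_i,Y_i)_{i\ge1}$ are the points of a Poisson process with intensity $\nu$, then $\tilde\mu=\sum_iJ_i\delta_{Y_i}$ is a completely random measure. Its total mass $T$ is positive and finite, with Laplace exponent $\psi(u)=\int(1-\mathrm e^{-us})\,\nu(\mathrm ds,\mathrm dx)$. Denote the law of $\tilde\mu$ by $\mathscr L_\nu$.

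The Hellinger distance between intensities and the affinity between probability measures are given by

$$h^2(\nu,\nu')=\int\big(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'}\big)^2,\qquad \mathscr A(Q,Q')=\int\sqrt{\mathrm dQ\,\mathrm dQ'} .$$

The Poisson version of Kakutani's theorem states that

$$\mathscr A(\mathscr L_\nu,\mathscr L_{\nu'})=\exp\{-h^2(\nu,\nu')/2\}. \tag{1}$$

Thus $\mathscr L_\nu\perp\mathscr L_{\nu'}$ if and only if $h(\nu,\nu')=\infty$. Moreover, $\mathscr L_{\nu'}\ll\mathscr L_\nu$ if $\nu'\ll\nu$ and $h(\nu,\nu')<\infty$.

### 1.2. Normalization and the Kakutani property

The NRMI with intensity $\nu$ is $\tilde P=\tilde\mu/T$, and $Q_\nu$ stands for its law. Given $\tilde\mu$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. Throughout, $P_0$ is a non-atomic probability measure and $H$ is a non-atomic $\sigma$-finite measure on $\mathbb X$. The Gamma intensity $\theta s^{-1}\mathrm e^{-s}\mathrm ds\,P_0(\mathrm dx)$ yields the Dirichlet process, whose law we denote by $\mathscr D_{\theta P_0}$.

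For $c>0$, let $\nu_c$ be the intensity of $c\tilde\mu$. Since $Q_{\nu_c}=Q_\nu$, the natural measure of discrepancy is

$$D(\nu,\nu')=\inf_{c>0}h^2(\nu_c,\nu').$$

It is symmetric. By (1), $Q_\nu$ and $Q_{\nu'}$ are not singular when $D(\nu,\nu')<\infty$. We say that $\nu$ has the *Kakutani property* if the converse holds as well, that is, if

$$Q_\nu\perp Q_{\nu'}\iff D(\nu,\nu')=\infty \tag{2}$$

for every intensity $\nu'$.

### 1.3. Outline of the paper

Section 2 relates the Kakutani property to $U_n$ and establishes the phase transition and the dichotomy. Section 3 determines the critical mass for broad classes of intensities and examines the Dirichlet process. Section 4 gives the consequences for prediction and model choice, including mixture models, and section 5 contains concluding remarks. All proofs are collected in the Appendix.

## 2. The latent variable and the critical mass

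Following James *et al.* (2009), set $U_n=\Gamma_n/T$, where $\Gamma_n$ is a Gamma variable with shape $n$ and scale 1, independent of $\tilde\mu$ and of the observations. Let $\mathscr K(\tilde P,\cdot)$ be the conditional distribution of $T$ given $\tilde P$.

**Proposition 1**
*Almost surely, the conditional distribution of $n/U_n$ given $X_1,\dots,X_n$ converges weakly to $\mathscr K(\tilde P,\cdot)$.*

We say that $\nu$ has *discrete scale* if this limit is almost surely purely atomic. It has *observable scale* if the limit is almost surely a point mass, so that $T$ is a function of $\tilde P$. We can now state the main result.

**Theorem 1**
*For every intensity $\nu$ there is a number $\theta_c=\theta_c(\nu)\in[0,\infty]$ such that*

*(i) if $\theta>\theta_c$, then $\theta\nu$ has discrete scale and has the Kakutani property;*

*(ii) if $0<\theta<\theta_c$, then $\theta\nu$ has neither discrete scale nor the Kakutani property.*

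*More precisely, let $\nu$ be any intensity without discrete scale, and let $p>0$ be the expected mass of the continuous part of $\mathscr K(\tilde P,\cdot)$. For every $\delta>0$ there is a function $w:(0,\infty)\to[1/2,3/2]$ such that $\nu'(\mathrm ds,\mathrm dx)=w(s)\nu(\mathrm ds,\mathrm dx)$ satisfies*

$$D(\nu,\nu')=\infty,\qquad \sup_A|Q_\nu(A)-Q_{\nu'}(A)|\le1-p+\delta . \tag{3}$$

Nothing is assumed in (i) about the competing intensity. The proof uses infinite divisibility. One splits the jumps at random into $k$ independent groups, with $k$ so large that any $k-1$ groups determine the scale up to a countable set. The Loomis–Whitney inequality then confines the relative scale of the two models to a countable set that is not random.

Criterion (2) only separates singular from non-singular pairs. The next result upgrades non-singularity to equivalence, and it holds in both phases.

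**Theorem 2**
*Suppose that $\nu$ and $\nu'$ have densities with respect to $\mathrm ds\,H(\mathrm dx)$, and that the density of $\nu$ is positive. Then either $Q_{\nu'}\ll Q_\nu$ or $Q_{\nu'}\perp Q_\nu$. If both densities are positive, the two NRMIs are either equivalent or singular.*

When the scale is observable, the exact formula (1) also carries over.

**Proposition 2**
*If $\nu$ has observable scale, then for every intensity $\nu'$*

$$\mathscr A(Q_\nu,Q_{\nu'})=\exp\{-D(\nu,\nu')/2\}. \tag{4}$$

*In particular, $\nu$ has the Kakutani property.*

## 3. Determination of the critical mass

### 3.1. The number of distinct observations

Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$. For the Dirichlet process, $K_n$ grows like $\log n$ and $T$ is independent of $\tilde P$. For the normalized stable process, $K_n$ grows like a power of $n$ and $T$ is a function of $\tilde P$. The growth that forces the second behaviour is much slower than a power.

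**Theorem 3**
*Let $\nu$ be any intensity, and consider the condition*

$$\int_{\mathrm e}^\infty\frac{\psi(u)}{u(\log u)^3}\,\mathrm du=\infty. \tag{5}$$

*It holds if and only if $\sum_{n\ge2}K_n/\{n(\log n)^3\}=\infty$ almost surely.*

*(i) If (5) holds, then $\nu$ has observable scale and $\theta_c(\nu)=0$. Hence (2) and (4) hold for every $\nu'$.*

*(ii) If (5) fails, there is a homogeneous intensity $\bar\nu$ with Laplace exponent $\bar\psi\ge\psi$ and $\theta_c(\bar\nu)=\infty$.*

By (ii), no weaker lower bound on $\psi$ guarantees the Kakutani property.

*Example 1.* The $\sigma$-stable intensity satisfies (5). Hence an arbitrary NRMI is non-singular with respect to the normalized $\sigma$-stable process with base $P_0$ if and only if its intensity is at finite Hellinger distance from $bs^{-1-\sigma}\mathrm ds\,P_0(\mathrm dx)$ for some $b>0$. For instance, the Lévy density $s^{-1-\sigma}(1+s^\gamma)\mathrm e^{-s}$, with $\gamma>0$, gives an equivalent prior when $\gamma>\sigma/2$ and a singular one otherwise.

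The normalized inverse-Gaussian process of Lijoi *et al.* (2005) with parameter $\theta P_0$ has, after rescaling, Lévy density $(2\pi)^{-1/2}s^{-3/2}\mathrm e^{-\theta^2s/2}$. For two values $\theta$ and $\theta'$ one finds

$$D=\sqrt{2(\theta^2+\theta'^2)}-\theta-\theta' .$$

This recovers the known equivalence of these priors, and (4) measures how little an infinite sample reveals about $\theta$.

### 3.2. Self-decomposable intensities

Call $\nu$ *self-decomposable* if $\nu(\mathrm ds,\mathrm dx)=k(s,x)s^{-1}\mathrm ds\,H(\mathrm dx)$ with $k(\cdot,x)$ non-increasing. The Gamma, stable, inverse-Gaussian, generalized Gamma and extended Gamma intensities are all of this form. Within this class the problem has a complete solution.

**Theorem 4**
*Let $\nu$ be self-decomposable.*

*(i) If $h(\nu,\nu_2)=\infty$, then $\nu$ has observable scale and $\theta_c(\nu)=0$.*

*(ii) If $h(\nu,\nu_2)<\infty$, then $\theta_c(\nu)=\infty$.*

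*(iii) In both cases, (2) holds for every self-decomposable $\nu'$.*

*Example 2.* Consider the non-homogeneous extended Gamma intensity $s^{-1}\mathrm e^{-\beta(x)s}\mathrm ds\,H(\mathrm dx)$, where $\beta>0$ and $\int\log(1+1/\beta)\,\mathrm dH<\infty$. Frullani's integral gives $h^2(\nu,\nu_2)=H(\mathbb X)\log(9/8)$. The total mass is therefore a function of $\tilde P$ exactly when $H$ is infinite.

By theorems 2 and 4, the NRMIs with parameters $(H,\beta)$ and $(H',\beta')$ are equivalent if

$$H=H'\quad\text{and}\quad\int_{\mathbb X}\log\frac{(\beta+c\beta')^2}{4c\beta\beta'}\,\mathrm dH<\infty\quad\text{for some }c>0,$$

and they are singular otherwise. In particular, when $H$ is finite, the extended Gamma NRMI is equivalent to the Dirichlet process with parameter $H$ if and only if $\int|\log\beta|\,\mathrm dH<\infty$.

### 3.3. Priors that cannot be told from the Dirichlet process

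For the Gamma intensity, $\mathscr K(\tilde P,\cdot)$ is a Gamma distribution. Thus $\theta_c=\infty$ and $p=1$. By (3), there are NRMIs arbitrarily close to the Dirichlet process in total variation whose unnormalized measures are singular with respect to every rescaled Gamma process. For the following family we can identify the condition that replaces Kakutani's.

**Theorem 5**
*Let $1\ge\ell_1\ge\ell_2\ge\cdots$ be positive and tend to 0. Let $\nu$ be the Gamma intensity with parameter $\theta P_0$, and obtain $\nu'$ from it by removing the jump sizes $s$ with*

$$-\log s\in\bigcup_{j\ge1}(3^j,3^j+\ell_j).$$

*Then $D(\nu,\nu')<\infty$ if and only if $\sum_j\ell_j<\infty$. On the other hand, $Q_{\nu'}\ll\mathscr D_{\theta P_0}$ if and only if*

$$\int_0^1\exp\Big\{\theta\sum_{j\ge1}(\ell_j-x)_+\Big\}\,\mathrm dx<\infty. \tag{6}$$

*If (6) fails, then $Q_{\nu'}\perp\mathscr D_{\theta P_0}$ and $\nu'$ has observable scale.*

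Condition (6) is the one found by Shepp (1972) for random intervals to leave part of the line uncovered. Here each observed jump excludes some intervals of values of $\log T$. The two priors are singular when, under the Dirichlet process, every value is excluded infinitely often.

*Remark 1.* Write $\nu'=\theta\nu^\circ$. If $\ell_j=1/j$, then (6) holds exactly when $\theta<1$, so $\theta_c(\nu^\circ)=1$. Multiples of $\nu^\circ$ show that every value in $(0,\infty)$ is a critical mass. In this example the Kakutani property holds at $\theta=1$, by proposition 2. If instead $\ell_j=(1-2/\log j)/j$ for large $j$, then (6) holds exactly when $\theta\le1$. The critical mass is again 1, but the property fails there. Both behaviours are therefore possible at $\theta=\theta_c$.

Smoothness of the Lévy density does not restore the criterion.

**Proposition 3**
*For each $\theta>0$ there is a completely monotone function $\rho$, with $s\rho(s)\to\theta$ as $s\to0$, such that $\nu'=\rho(s)\mathrm ds\,P_0(\mathrm dx)$ has the following properties. The law $Q_{\nu'}$ is equivalent to $\mathscr D_{\theta P_0}$, and $D(\nu,\nu')=\infty$ for the Gamma intensity $\nu$ with parameter $\theta P_0$.*

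In these two results the likelihood ratio, averaged over the scale, is a multiplicative chaos of the kind introduced by Kahane (1985). The second moment argument that we use is classical in that theory. Its interpretation through randomized shifts is developed, in the Gaussian case, by Shamov (2016).

## 4. Prediction, Bayes factors and hierarchical mixture models

The preceding results apply both to direct observations and to the mixture model

$$W_i\mid X_i\overset{\text{ind}}{\sim}f(\cdot\mid X_i),\qquad X_i\mid\tilde P\overset{\text{i.i.d.}}{\sim}\tilde P,\qquad\tilde P\sim Q_\nu .$$

We assume that the $W_i$ take values in a complete and separable metric space and that $P\mapsto\int f(\cdot\mid x)P(\mathrm dx)$ is one-to-one. This is the case for normal location mixtures. Below, the data are either $(X_i)$ or $(W_i)$, and almost sure statements refer to their marginal law under either prior.

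**Corollary 1**
*Let $\nu$ and $\nu'$ have positive densities with respect to $\mathrm ds\,H(\mathrm dx)$. Suppose that $\theta_c(\nu)<1$, as is the case under (5), or that both intensities are self-decomposable.*

*(i) If $D(\nu,\nu')<\infty$, the Bayes factor converges almost surely to a positive and finite limit. The total variation distance between the two predictive distributions of the entire future tends to 0 almost surely.*

*(ii) If $D(\nu,\nu')=\infty$, the Bayes factor in favour of the generating prior tends to infinity almost surely. For every sample size, the two predictive distributions of the entire future are almost surely singular.*

By proposition 3, the conclusion of (ii) can fail when one prior is a Dirichlet process and the other is merely assumed to have a smooth positive Lévy density.

## 5. Concluding remarks

The variable $U_n$ was introduced to make posterior computations possible. Its limiting posterior distribution also determines whether the equivalence theory of completely random measures passes to their normalizations. It does so for all NRMIs with at least order $(\log n)^2$ distinct values, and it does not for the Dirichlet process.

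Three questions are not settled here. We have no formula for $\theta_c$ that covers all intensities. Below the critical mass we have no explicit criterion for all pairs, and theorem 5 shows that any such criterion must contain Shepp's condition. Finally, at $\theta=\theta_c$ we do not know whether a scale that is discrete but not observable implies the Kakutani property.

## Appendix: Proofs

We use the coordinate $t=-\log s$. Then $\tilde\mu$ becomes a Poisson configuration $\eta=\{(t_i,Y_i)\}$ in $\mathbb R\times\mathbb X$. Its intensity $\lambda$ is infinite, but finite on each set $\{t\le R\}$. Write $\mathbb P_\lambda$ for its law, and let $\lambda'$ correspond to $\nu'$. All configurations are taken to be infinite, with distinct locations and $\sum_i\mathrm e^{-t_i}<\infty$. They form a standard Borel space.

Let $\eta+a$ be the configuration obtained by adding $a$ to every $t_i$, and let $\lambda^a$ be its intensity. The configurations $\eta+a$, $a\in\mathbb R$, are distinct and form the *orbit* of $\eta$. Knowing $\tilde P$ amounts to knowing the orbit, and $T$ gives the position within it. Events concerning $\tilde P$ are thus the shift-invariant Borel sets. We rank points by increasing $t$, breaking ties by a fixed Borel order on $\mathbb X$. Ranks are unaffected by shifts.

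A *tail event* is a Borel set that is unaffected by adding or deleting finitely many points. Let $\eta_{>R}$ be the restriction of $\eta$ to $\{t>R\}$. Two facts are used repeatedly.

(T1) A tail event has probability 0 or 1, by Kolmogorov's law. By (1), this probability is the same under two intensities at finite Hellinger distance.

(T2) If $\mathbb P_\lambda(S)=1$, then almost surely $\eta_{>R}\in S$ for all real $R$. Indeed, $\eta_{>R}$ has the law of $\eta$ conditioned on having no points in $\{t\le R\}$, an event of positive probability. Also, every $\eta_{>R}$ equals $\eta_{>R'}$ for some rational $R'\geq R$.

We also need two results from Kechris (1995, theorems 15.1 and 18.10). A Borel injection between standard Borel spaces has Borel image and Borel inverse. A Borel subset of a product with countable sections is covered by the graphs of countably many Borel functions.

**Lemma 1**
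*(a) The scale is discrete (respectively, observable) if and only if some Borel set $S$ with $\mathbb P_\lambda(S)=1$ meets each orbit in a countable set (respectively, in at most one point).*

*(b) If $h(\lambda,\lambda^a)<\infty$ for all $a$, then no multiple of $\lambda$ has discrete scale.*

*Proof.* (a) If such a set exists, the conditional law of $\eta$ given its orbit is carried by the intersection of the orbit with $S$. Conversely, take $S=\{\mathscr K(\tilde P,\{T\})>0\}$.

(b) The hypothesis passes to multiples of $\lambda$. If $S$ were as in (a), then (1) would give $\mathbb P_\lambda(\eta+a\in S)>0$ for all $a$. By Fubini's theorem, the countable set $\{a:\eta+a\in S\}$ would have positive expected Lebesgue measure. ∎

*Proof of proposition 1.* Let $\phi$ be bounded and 1-Lipschitz. The conditional expectations of $\phi(\log(n/U_n))$ and $\phi(\log T)$, given $X_1,\dots,X_n$, differ by at most $\mathbb E|\log(\Gamma_n/n)|$, which tends to 0. The second converges almost surely to $\mathbb E[\phi(\log T)\mid X_1,X_2,\dots]$. This equals $\mathbb E[\phi(\log T)\mid\tilde P]$, because the sequence determines $\tilde P$ and is conditionally independent of $T$ given $\tilde P$. Now let $\phi$ range over a countable convergence-determining class. ∎

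*Proof of theorem 1.* We proceed in four steps.

*Step 1: the critical mass.* Suppose that $\theta\lambda$ has discrete scale, with $S$ as in lemma 1. Let $\theta'>\theta$ and $\eta\sim\mathbb P_{\theta'\lambda}$. For a binary sequence $\xi$, let $\eta^\xi$ consist of the points whose rank $i$ has $\xi_i=1$. If the $\xi_i$ are i.i.d. Bernoulli$(\theta/\theta')$ and independent of $\eta$, then $\eta^\xi\sim\mathbb P_{\theta\lambda}$.

By Fubini's theorem, there is a fixed $\xi$ with infinitely many ones such that $\eta^\xi\in S$ almost surely. Since $(\eta+a)^\xi=\eta^\xi+a$, the set $\{\eta:\eta^\xi\in S\}$ meets each orbit in a countable set. Hence $\theta'\lambda$ has discrete scale. Define $\theta_c$ as the infimum of the $\theta$ for which $\theta\lambda$ has discrete scale, with $\inf\emptyset=\infty$.

*Step 2: the Kakutani property for $\theta>\theta_c$.* Choose $k\ge2$ with $(1-1/k)\theta>\theta_c$, and let $S$ be given by lemma 1 for $(1-1/k)\theta\lambda$. Suppose that $Q_{\theta\nu}$ and $Q_{\nu'}$ are not singular. Couple the two NRMIs so that they agree with positive probability, and draw their total masses from the respective conditional laws. This gives $\eta\sim\mathbb P_{\theta\lambda}$, $\eta'\sim\mathbb P_{\lambda'}$ and a random variable $C$ such that $\eta'=\eta+C$ on an event $E$ of positive probability.

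Assign to the ranks i.i.d. uniform colours in $\{1,\dots,k\}$, independently of $(\eta,\eta')$. The $k$ colour classes of $\eta'$ are independent Poisson processes. Let $\eta_{-i}$ and $\eta'_{-i}$ be the configurations with colour $i$ removed. Almost surely $\eta_{-i}\in S$, so on $E$

$$\eta'_{-i}-C\in S,\qquad i=1,\dots,k .$$

The set $\{(\zeta,a):\zeta-a\in S\}$ has countable sections, so it is covered by the graphs of Borel functions $f_1,f_2,\dots$. Up to a null set, $E$ is therefore contained in a countable union of events of the form

$$\{C=Z_1=\dots=Z_k\},\qquad Z_i=f_{m_i}(\eta'_{-i}).$$

Fix one of these events, and let $A$ be the countable set of all atoms of the laws of $Z_1,\dots,Z_k$. Given $\epsilon>0$, partition $\mathbb R\setminus A$ into finitely many Borel sets $B$ with $\mathbb P(Z_i\in B)\le\epsilon$ for all $i$.

The Loomis–Whitney inequality for product measures (Finner, 1992) states the following: if $E_1,\dots,E_k$ are determined by $k$ independent random elements and $E_i$ does not depend on the $i$th, then $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/(k-1)}$. Consequently

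$$\mathbb P(Z_1=\dots=Z_k\notin A)\le\sum_B\prod_{i=1}^k\mathbb P(Z_i\in B)^{\frac1{k-1}}\le\epsilon^{\frac1{k-1}}\sum_B\max_i\mathbb P(Z_i\in B)\le k\epsilon^{\frac1{k-1}} .$$

Letting $\epsilon\to0$, we see that on $E$ the variable $C$ lies almost surely in a fixed countable set. Hence $\mathbb P(\eta'=\eta+a)>0$ for some constant $a$. By (1), $h(\theta\lambda^a,\lambda')<\infty$. This proves (i).

*Step 3: perturbing one block.* It remains to prove (3), which gives (ii) on taking $\delta<p$. Let $\eta\sim\mathbb P_\lambda$ and $F=\{\mathscr K(\tilde P,\{T\})=0\}$, so that $\mathbb P_\lambda(F)=p$.

Let $\mathcal Z$ be the set of atoms of the $t$-marginal of $\lambda$, and let $\lambda_*$ be the continuous part of that marginal. The configurations with a point in $\mathcal Z\times\mathbb X$ meet each orbit in a countable set. Hence there is almost surely no such point on $F$. As $p>0$, it follows that $\lambda(\mathcal Z\times\mathbb X)<\infty$, so $\lambda_*$ is infinite. Partition $\mathbb R$ into blocks $B_j=(r_{j-1},r_j]$ with $\lambda_*(B_j)=1$, where $r_0=-\infty$ and $r_j\to\infty$.

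We modify $\lambda$ on one block at a time. Split $B_j$ into $m$ intervals $I$ of $\lambda_*$-mass $1/m$. Choose signs $\varepsilon_I=\pm1$ and multiply $\lambda$ by $1+\varepsilon_I/2$ on $(I\setminus\mathcal Z)\times\mathbb X$. If $N_I$ is the number of points of $\eta$ in this set, the corresponding likelihood ratio is

$$L_j(\eta)=\exp\Big\{-\frac1{2m}\sum_I\varepsilon_I\Big\}\prod_I(1+\varepsilon_I/2)^{N_I}.$$

It is bounded by $\mathrm e^{1/2}(3/2)^{\eta(B_j\times\mathbb X)}$, which has all moments.

Let $Q_j$ be the image under normalization of the measure $1_FL_1\cdots L_j\,\mathrm d\mathbb P_\lambda$. Given the choices on earlier blocks, we claim that $m$ and the signs can be chosen so that

$$\|Q_j-Q_{j-1}\|_1\le\delta2^{-j}, \tag{7}$$

$$\sum_I\Big|\frac{1+\varepsilon_I/2}m-\lambda_*(I-a)\Big|\ge\frac1{16}\quad\text{for all }|a|\le j. \tag{8}$$

We show that independent uniform signs satisfy both with probability tending to 1 as $m\to\infty$.

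For (7), put $W=1_FL_1\cdots L_{j-1}$, and let $\bar\eta$ be a conditionally independent copy of $\eta$ given $\tilde P$. By the Cauchy–Schwarz inequality, for fixed signs,

$$\|Q_j-Q_{j-1}\|_1^2\le\mathbb E\big[W(\eta)W(\bar\eta)\{L_j(\eta)-1\}\{L_j(\bar\eta)-1\}\big]. \tag{9}$$

Given $\eta$, the law of the shift from $\eta$ to $\bar\eta$, restricted to $\{\bar\eta\in F\}$, has no atoms. So, almost surely on $\{\eta\in F,\bar\eta\in F\}$, the $t$-coordinates of all points of $\eta$ and $\bar\eta$ are distinct and lie outside $\mathcal Z$. Almost surely they also avoid the countably many maximal non-degenerate intervals on which the distribution function of $\lambda_*$ is constant. The finitely many coordinates in $B_j$ therefore fall in different intervals $I$ once $m$ is large.

The two products in $L_j(\eta)$ and $L_j(\bar\eta)$ are then independent functions of the signs, each with mean 1. The exponential factor is bounded and tends to 1 in probability. By dominated convergence, the average of the right side of (9) over the signs tends to 0. Markov's inequality gives the claim for (7).

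For (8), put $M=\lambda_*((-\infty,r_j+j])$. On $[-j,j]$, each function $a\mapsto\lambda_*(I-a)$ is continuous and has total variation at most $2M$. The curve $a\mapsto(\lambda_*(I-a))_I$ thus has $\ell^1$-length at most $2mM$, and it has a $1/16$-net with at most $32mM+1$ points.

For a fixed vector $v$, at least one of the two values of $\varepsilon_I$ makes $|(1+\varepsilon_I/2)/m-v_I|\ge1/(2m)$. By Hoeffding's inequality, the sum of these terms is at least $1/8$ with probability at least $1-\mathrm e^{-m/8}$. A union bound over the net gives the claim for (8).

*Step 4: passage to the limit.* Let $\lambda'$ be the intensity obtained by modifying all blocks. Fix $a$ and $j\ge|a|$, and let $u$ and $v$ be the two vectors compared in (8). With $d=\|\sqrt u-\sqrt v\|_2$ and $\sum_Iu_I\le3/2$, we have $1/16\le d(\sqrt6+d)$, so $d\ge1/50$. The Hellinger distance does not increase when one passes to $t$-marginals, then to their continuous parts, and then to the masses of a partition. Summing over $j$ gives $h(\lambda^a,\lambda')=\infty$. Thus $D(\nu,\nu')=\infty$.

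Let $\nu^{(j)}$ be the intensity modified on the first $j$ blocks only, so that $Q_j\le Q_{\nu^{(j)}}$. The intensities $\nu^{(j)}$ and $\nu'$ agree for $s\ge\mathrm e^{-r_j}$. Under either, the expected sum of the smaller jumps tends to 0. Hence $Q_{\nu^{(j)}}\to Q_{\nu'}$ weakly.

By (7), $Q_j$ converges in norm to a measure $Q_\infty$ with $\|Q_\infty-Q_0\|_1\le\delta$. Integrating non-negative bounded continuous functions shows that $Q_\infty\le Q_{\nu'}$. Since $Q_0\le Q_\nu$ has mass $p$, the measure $Q_\nu\wedge Q_{\nu'}$ has mass at least $p-\delta$. This is (3). ∎

*Proof of theorem 2.* Put $\kappa=\mathrm dt\,H(\mathrm dx)$. This measure is shift-invariant, is equivalent to $\lambda$ and dominates $\lambda'$. Suppose that $Q_{\nu'}\not\ll Q_\nu$. Then some shift-invariant Borel set $A$ has $\mathbb P_\lambda(A)=0<\mathbb P_{\lambda'}(A)$.

Let $B$ be the set of configurations $\zeta$ such that either $\zeta\in A$ or, for some $k\ge1$,

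$$\kappa^k\{(z_1,\dots,z_k):\zeta\cup\{z_1,\dots,z_k\}\in A\}>0 .$$

Then $B$ is shift-invariant, and $A^*=\{\eta:\eta_{>R}\in B\text{ for all large }R\}$ is a shift-invariant tail event.

By the multivariate Mecke equation (Last & Penrose, 2017, theorem 4.4),

$$\int\mathbb P_\lambda(\eta\cup\{z_1,\dots,z_k\}\in A)\,\lambda^k(\mathrm dz)=\mathbb E_\lambda\sum_{z_1,\dots,z_k\in\eta\text{ distinct}}1_A(\eta)=0 .$$

Hence $\mathbb P_\lambda(B)=0$, and (T2) gives $\mathbb P_\lambda(A^*)=0$.

Under $\lambda'$, the points with $t\le R$ form a finite Poisson process independent of $\eta_{>R}$, with intensity dominated by $\kappa$. Therefore $\mathbb P_{\lambda'}(\eta\in A,\ \eta_{>R}\notin B)=0$ for each rational $R$. It follows that $\mathbb P_{\lambda'}(A^*)\ge\mathbb P_{\lambda'}(A)>0$, and this probability is 1 by (T1). So $Q_{\nu'}\perp Q_\nu$. The last assertion follows by symmetry. ∎

*Proof of proposition 2.* By lemma 1, some set $S_0$ of full $\mathbb P_\lambda$-measure meets each orbit at most once. Put $S=\{\eta:\eta_{>R}\in S_0\text{ for all large }R\}$. This is a tail event, and it has full measure by (T2). If $\eta$ and $\eta+a$ both lie in $S$, then $\eta_{>R}$ and $\eta_{>R}+a$ both lie in $S_0$ for large $R$, so $a=0$.

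The sets $S+a$ are thus disjoint. Their union $S^*$ is a shift-invariant tail event. On $S^*$, the index $a$ is a Borel function unaffected by finite modifications.

If $\mathbb P_{\lambda'}(S^*)=0$, then $Q_\nu\perp Q_{\nu'}$, and both sides of (4) vanish. Otherwise (T1) shows that $\mathbb P_{\lambda'}(S+a_0)=1$ for some constant $a_0$. Then $h(\lambda^a,\lambda')=\infty$ for $a\ne a_0$, so $D(\nu,\nu')=h^2(\lambda^{a_0},\lambda')$. Both $\mathbb P_{\lambda^{a_0}}$ and $\mathbb P_{\lambda'}$ are carried by $S+a_0$, on which normalization is a Borel injection. Normalization therefore preserves their affinity, and (4) follows from (1). ∎

*Proof of theorem 3.* Given $\tilde\mu$, generate the observations as the successive marks of a Poisson process with intensity $\mathrm du\,\tilde\mu(\mathrm dx)$. The $n$th arrival time is asymptotic to $n/T$. Unconditionally, the times at which new values appear form a Poisson process with mean function $\psi$. Since $\psi$ is concave and unbounded, $K_n\sim\psi(n/T)$ almost surely, and $\psi(n/T)/\psi(n)$ lies between $1$ and $1/T$. This proves the first assertion.

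The function $s\mapsto\int_{\mathrm e}^\infty(1-\mathrm e^{-us})u^{-1}(\log u)^{-3}\mathrm du$ is bounded, and is of exact order $(\log s)^{-2}$ as $s\to0$. Hence (5) is equivalent to

$$\int_{\{t>1\}}t^{-2}\,\mathrm d\lambda=\infty. \tag{10}$$

(i) For $R>1$ define

$$g_R(t)=\Big(\frac1{t\vee1}-\frac1R\Big)_+,\qquad G_R(a)=\sum_ig_R(t_i+a),\qquad m_R=\int g_R\,\mathrm d\lambda,\qquad V_R=\int g_R^2\,\mathrm d\lambda .$$

The function $G_R$ is non-increasing, and $V_R\to\infty$ by (10). For $0<a<1$ and $t\ge1$,

$$g_R(t)-g_R(t+a)=\min\Big\{g_R(t),\frac a{t(t+a)}\Big\}\ge\frac a2\,g_R(t)^2 .$$

Since $\lambda\{t<2\}<\infty$, the variable $G_R(a)$ has mean at most $m_R-aV_R/2+O(1)$. Its variance is at most $V_R$. Similarly, $G_R(-a)$ has variance $V_R'\ge V_R$ and mean at least $m_R+aV'_R/2-O(1)$.

Choose $R_j$ with $V_{R_j}\ge j^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely, for every rational $a\in(0,1)$,

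$$G_{R_j}(a)<m_{R_j}<G_{R_j}(-a)\quad\text{for all large }j .$$

Suppose that both $\eta$ and $\eta+c$ have this property, with $c>0$. For a rational $a\in(0,1)$ with $a<c/2$, and large $j$, we would get $m_{R_j}<G_{R_j}(c-a)\le G_{R_j}(a)<m_{R_j}$, which is impossible. By lemma 1 the scale is observable. Every multiple of $\lambda$ satisfies (10), so $\theta_c=0$.

(ii) Let $\phi$ be a probability density supported in $[1/2,1]$, with $\sqrt\phi$ continuously differentiable on $\mathbb R$. In the $t$-marginal of $\lambda$, keep the finite part on $\{t\le1\}$ and replace the rest by the measure with density

$$\bar k(t)=\int_{\{\tau>1\}}\tau^{-1}\phi(t/\tau)\,\lambda(\mathrm d\tau,\mathbb X).$$

Let $\bar\lambda$ be the product of the resulting measure with $P_0$. Each jump $s<1/\mathrm e$ has been replaced by one in $[s,\sqrt s]$, so $\bar\psi\ge\psi$. Since (10) fails, $\sqrt s$ is $\nu$-integrable near 0, and $\bar\nu$ is an intensity. Convexity and homogeneity of the squared Hellinger distance give

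$$\int\Big(\sqrt{\bar k(t-a)}-\sqrt{\bar k(t)}\Big)^2\mathrm dt\le a^2\big\|(\sqrt\phi)'\big\|_2^2\int_{\{\tau>1\}}\tau^{-2}\,\lambda(\mathrm d\tau,\mathbb X)<\infty .$$

By lemma 1(b), $\theta_c(\bar\nu)=\infty$. ∎

*Proof of theorem 4.* Self-decomposability implies that the measures $\lambda^a$ decrease as $a$ increases. Thus $a\mapsto h(\lambda,\lambda^a)$ is non-decreasing on $[0,\infty)$. It is also even and subadditive. Hence it is either finite for all $a$ or infinite for all $a\ne0$. In the first case, lemma 1(b) gives (ii).

(i) Fix $\delta>0$ and put $g=1-\mathrm d\lambda^\delta/\mathrm d\lambda\in[0,1]$. Then $\int g^2\mathrm d\lambda\ge h^2(\lambda,\lambda^\delta)=\infty$. Let $G_R$ be the sum of $g$ over the points with $t\le R$, and let $m_R$ and $V_R$ be the $\lambda$-integrals of $g$ and $g^2$ over $\{t\le R\}$. The mean of $G_R$ is $m_R$ under $\lambda$ and $m_R-V_R$ under $\lambda^\delta$. In both cases its variance is at most $V_R$.

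Choose $R_j$ with $V_{R_j}\ge j^2$. The event

$$A_\delta=\Big\{\liminf_j\,(G_{R_j}-m_{R_j})/V_{R_j}>-1/2\Big\}$$

has probability 1 under $\lambda$ and 0 under $\lambda^\delta$. It is preserved by adding points. By superposition, it has probability 1 under $\lambda^a$ for $a\le0$, and probability 0 for $a\ge\delta$.

Let $S$ consist of the $\eta$ such that, for every rational $\delta>0$, we have $\eta+a\in A_\delta$ for almost all $a<0$ and $\eta+a\notin A_\delta$ for almost all $a>\delta$. By Fubini's theorem, $\mathbb P_\lambda(S)=1$. If $\eta$ and $\eta+c$ both belonged to $S$, with $c>0$, these requirements would conflict on $(\delta,c)$ for any rational $\delta\in(0,c)$. So the scale is observable. The same argument applies to every multiple of $\lambda$.

(iii) If either intensity falls under (i), apply proposition 2. Otherwise each is at finite distance from all its shifts. Suppose that $D(\nu,\nu')=\infty$. The restrictions of $\lambda$ and $\lambda'$ to $\{t>j\}$ are then at infinite distance for every integer $j$. By (1), there are sets $S_j$ such that $\{\eta_{>j}\in S_j\}$ has probability 1 under $\lambda$ and 0 under $\lambda'$.

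Let $S$ be the tail event that $\eta_{>j}\in S_j$ for all large $j$. By (T1), it has probability 1 under every $\lambda^a$ and 0 under every $(\lambda')^a$. By Fubini's theorem, the shift-invariant event $\{\eta+a\in S\text{ for almost all }a\}$ separates $Q_\nu$ from $Q_{\nu'}$. ∎

For the next two proofs, put $\lambda_0=\theta1_{\{t>0\}}\mathrm dt\,P_0(\mathrm dx)$. This intensity is absolutely continuous with respect to the Gamma intensity and is at finite distance from it. We also use the fact that all rescalings of the Gamma intensity are at finite distance from one another.

**Lemma 2**
*Let $\varepsilon:\mathbb R\to[-1,1]$ be measurable and vanish on $(-\infty,1]$. Suppose that, along some sequence $R\to\infty$, the integrals*

$$\int_0^1\!\!\int_0^1\exp\Big\{\theta\int_0^R\varepsilon(t-a)\varepsilon(t-b)\,\mathrm dt\Big\}\,\mathrm da\,\mathrm db \tag{11}$$

*are bounded. If $\lambda'\ll\mathrm dt\,P_0(\mathrm dx)$ is at finite Hellinger distance from $\lambda_1=(1+\varepsilon)\lambda_0$, then $Q_{\nu'}\ll\mathscr D_{\theta P_0}$.*

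*Proof.* For $a\in[0,1]$, the density of $\lambda_1^a$ with respect to $\lambda_0$ is $1+\varepsilon_a$, where $\varepsilon_a=\varepsilon(\cdot-a)-1_{(0,a]}$. Let $L_{a,R}$ be the corresponding likelihood ratio for the points with $t\le R$. The exponential formula for Poisson processes gives

$$\mathbb E_{\lambda_0}[L_{a,R}L_{b,R}]=\exp\Big\{\theta\int_0^R\varepsilon_a\varepsilon_b\,\mathrm dt\Big\}\le\mathrm e^\theta\exp\Big\{\theta\int_0^R\varepsilon(t-a)\varepsilon(t-b)\,\mathrm dt\Big\}.$$

So the martingale $\int_0^1L_{a,R}\,\mathrm da$ is bounded in $L^2$, and $\int_0^1\mathbb P_{\lambda_1^a}\,\mathrm da\ll\mathbb P_{\lambda_0}$. After normalization, the NRMI generated by $\lambda_1$ is therefore absolutely continuous with respect to $\mathscr D_{\theta P_0}$. By (1), it is not singular with respect to $Q_{\nu'}$. Hence $Q_{\nu'}$ and $\mathscr D_{\theta P_0}$ are not singular, and theorem 2 applies. ∎

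*Proof of theorem 5.* The quantity $h^2(\nu,\nu')$ is the removed mass, which is finite exactly when $\sum_j\ell_j<\infty$. This gives the assertion on $D$.

Let $O_j=(3^j,3^j+\ell_j)$ and $\varepsilon=-\sum_j1_{O_j}$. The inner integral in (11) is at most $\sum_j(\ell_j-|a-b|)_+$. Under (6), lemma 2 therefore yields $Q_{\nu'}\ll\mathscr D_{\theta P_0}$.

Suppose that (6) fails. We use the following theorem of Shepp (1972). If $(x,y)$ ranges over a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $\mathrm dx\,m(\mathrm dy)$, then the intervals $(x,x+y)$ cover $\mathbb R$ almost surely if and only if

$$\int_0^1\exp\Big\{\int(y-x)_+\,m(\mathrm dy)\Big\}\mathrm dx=\infty .$$

Say that $a$ is *covered at stage $j$* if some $t_i$ lies in $O_j+a$, that is, if $a\in(t_i-3^j-\ell_j,\,t_i-3^j)$. For a compact interval $J$, let $E_J$ be the event that every $a\in J$ is covered at infinitely many stages. It is Borel by compactness, and it is a tail event.

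For $j_0$ large, the windows $O_j+J$, $j\ge j_0$, are disjoint subsets of $(0,\infty)$. Under $\lambda_0$, the traces on $J$ of the intervals from these stages are distributed as in Shepp's model with $m=\theta\sum_{j\ge j_0}\delta_{\ell_j}$. Omitting finitely many terms does not affect the divergence of the integral in (6). So these stages cover $J$ almost surely, for every large $j_0$, and $\mathbb P_{\lambda_0}(E_J)=1$.

By (T1), the shift-invariant event $\bigcap_{r\ge1}E_{[-r,r]}$ has probability 1 under the Gamma intensity. It has probability 0 under $\lambda'$, since $a=0$ is then never covered. This proves singularity.

If $0\notin J$, then for large $j$ the window $O_j+J$ meets none of the $O_i$. The same argument gives $\mathbb P_{\lambda_1}(E_J)=1$ for $\lambda_1=(1+\varepsilon)\lambda_0$, and so $\mathbb P_{\lambda'}(E_J)=1$ by (T1). Thus, almost surely under $\lambda'$, zero is the only value covered at finitely many stages. At most one configuration in each orbit has this property, so the scale is observable. ∎

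*Proof of proposition 3.* Choose intervals $I_1<I_2<\cdots$ in $(1,\infty)$, separated by gaps of length at least 2, and numbers $0<b_j\le2^{-j-1}$, such that

$$\theta a_j^2|I_j|=1/j,\qquad\text{where } a_j=b_j|\Gamma(1+2\pi\mathrm ij)|\le b_j .$$

This is possible because the Gamma function has no zeros and the intervals may be arbitrarily long. Put

$$\phi(\tau)=\sum_jb_j\cos(2\pi j\tau)1_{I_j}(\tau),\qquad\rho(s)=\theta\int_1^\infty\mathrm e^{-sy}\{1+\phi(\log y)\}\,\mathrm dy .$$

Then $\rho$ is completely monotone and lies between $3/4$ and $5/4$ times $\theta s^{-1}\mathrm e^{-s}$. With $s=\mathrm e^{-t}$ and the probability density $G(x)=\exp(x-\mathrm e^x)$,

$$s\rho(s)=\theta\mathrm e^{-s}+\theta\int G(\tau-t)\phi(\tau)\,\mathrm d\tau, \tag{12}$$

which tends to $\theta$ as $t\to\infty$.

The density $G$ has exponentially decaying tails, and $\int G(x)\mathrm e^{\mathrm i\omega x}\mathrm dx=\Gamma(1+\mathrm i\omega)$. So, for a suitable phase $\alpha_j$, the $j$th term of $\phi$ contributes $a_j\cos(2\pi jt+\alpha_j)1_{I_j}(t)$ to the integral in (12), up to an error of $L^2$-norm $O(b_j)$. Let $\varepsilon$ be the sum of these truncated cosines. Since $\sum_jb_j<\infty$ and $1+\varepsilon\ge3/4$, the intensity $\lambda'$ is at finite distance from $(1+\varepsilon)\lambda_0$. As $\int\varepsilon^2\mathrm dt=\infty$, we get $D(\nu,\nu')=\infty$.

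For $R=\sup I_r+1$ and $a,b\in[0,1]$, the standard bound on partial sums of $\sum_j j^{-1}\cos(2\pi jx)$ gives

$$\theta\int_0^R\varepsilon(t-a)\varepsilon(t-b)\,\mathrm dt=\sum_{j\le r}\Big\{\frac{\cos(2\pi j(a-b))}{2j}+O(a_j^2)\Big\}\le\frac12\log\frac1{|\sin\pi(a-b)|}+O(1),$$

uniformly in $r$. The integrals (11) are therefore bounded. Lemma 2 and theorem 2 show that $Q_{\nu'}$ is equivalent to $\mathscr D_{\theta P_0}$. ∎

*Proof of corollary 1.* By theorems 1, 2 and 4, the priors are equivalent in case (i) and singular in case (ii). The data are generated from $\tilde P$ by a kernel that does not depend on the prior. Conversely, $\tilde P$ is almost surely a Borel function of the limit of their empirical distributions; for mixtures this uses injectivity. The two laws of the infinite data sequence are hence equivalent in case (i) and singular in case (ii).

By proposition 3 of James *et al.* (2009), under either prior each partition of $X_1,\dots,X_n$ has positive probability, and the distinct values have a positive density with respect to the corresponding power of $H$. So the laws of any finite sample are equivalent, both for direct observations and for mixtures.

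The Bayes factor is the likelihood ratio martingale of the two sequence laws, which gives its limits. In case (i), merging is the theorem of Blackwell & Dubins (1962): for equivalent laws, the conditional distributions of the future approach each other almost surely in total variation. In case (ii), the sections of an event separating the two sequence laws almost surely separate the two conditional laws. ∎
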